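# Ordering the Explicit Estimators for Loss Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhu proposed one explicit estimator of the pass rate of a path for each degree of correlation, so that an estimator could be selected to suit a data set. We ask whether there is any network on which a higher degree is the better choice, and show that under the standard loss model there is none. For every tree and all loss rates, the asymptotic variance increases with the degree. Its excess over direct measurement grows at least as the square of the degree, and this bound is sharp. The exponential rate at which errors of a given size become unlikely is ordered in the same way. Further, no rule for selecting or averaging the estimates has a better rate than the pairwise estimator, even if the rule is told the true pass rate. The proof rests on a comparison theorem for Newton's inequalities, which also orders the biases of the estimators for two classes of dependent losses.

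## I. Introduction

Loss tomography infers the pass rates of the links of a network from probes that are multicast to a set of receivers. Its maximum likelihood estimator (MLE), due to Cáceres et al. [1], requires a root of a polynomial of degree $d-1$ at a node with $d$ children. Duffield et al. [2] avoided the polynomial with an explicit estimator based on the probes seen below all $d$ children. Zhu [3] then split the likelihood equation by degree of correlation and obtained an explicit estimator for each degree $i=2,\dots,d$, the last of which is that of [2]. One stated benefit is that an estimator can be chosen for the data at hand. The family is studied again in [4], [5].

Little is known about how to choose. All of the estimators have the same asymptotic variance to first order in the loss rates [2], [3]. A second-order comparison is made in [3] for three children with equal loss rates. It is read there as evidence that estimators with more terms are more efficient, which would favour degrees near $d/2$. The general theory of composite likelihood does not decide the matter, since larger components need not be more efficient [6]. We know of no ranking of the family for arbitrary loss rates.

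This paper asks whether the best degree depends on the network at all, and whether choosing it from the data can help. The findings are the following.

- The estimators are totally ordered by asymptotic variance, for paths and for links, on every tree and for all loss rates. The pairwise estimator is always the best and that of [2] is always the worst. The excess variance divided by $i^2$ increases with $i$, and the exponent 2 cannot be raised (Theorem 2).
- If the children share a congestion level or compete for a resource, in a sense defined below, the asymptotic biases are in the same order (Theorem 3 and Corollary 2).
- For errors of any fixed size and sign, the error exponents are in the same order. No selection or averaging rule improves on the exponent of the pairwise estimator (Theorem 4 and Corollary 3).

The tools are Hoeffding's decomposition [7], rejective sampling [8], the FKG inequality [9] and information projection [10]. In Lemma 2 we use two independent copies of a random set and group them by union and intersection. This device is familiar from Ginibre [11] and from the antipodal pairs of Kahn and Neiman [12]. For interchangeable children, Theorem 3 reduces to a familiar kind of statement about binomial sums (cf. [13]). The difficulty lies in unequal children.

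Section II fixes the model and the estimators. Section III states the problem and prepares a lemma on random sets of children. Sections IV, V and VI treat variance, bias and error probability in turn. Section VII gives numerical values and discusses other estimators, and Section VIII concludes.

## II. Assumption, Notation and Estimators

### A. Assumption

The network is a finite rooted tree. The source $0$ has a single child $1$, and the leaves form the set $R$ of receivers. Every other node is called internal and has at least two children. The link into node $k$ is open to a probe with probability $\alpha_k\in(0,1)$, independently over links and over the $n$ probes. Independence between links is relaxed only in Section V.

### B. Notation

For one probe, let $X_k$ indicate that it reaches node $k$, and let $u_k$ indicate that it reaches a receiver at or below $k$. Put $A_k=E X_k$ and $\gamma_k=E u_k$. The observation is $Y=(X_j)_{j\in R}$, and its law is $P$.

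Let $d_k$ be the set of children of $k$, and let $M_k=\sum_{j\in d_k}u_j$. For $j\in d_k$, let $Z_j$ indicate that an open path runs from $k$ through $j$ to a receiver, and put $b_j=EZ_j\in(0,1)$. The variables $X_k$ and $Z_j$, $j\in d_k$, are independent, and $u_j=X_kZ_j$.

When $k$ is fixed, we write $d_k=\{1,\dots,d\}$. An $i$-set is a subset with $i$ elements, and $x+a$ stands for $x\cup\{a\}$. We use
$$b^x=\prod_{j\in x}b_j,\qquad e_i(b)=\sum_{|x|=i}b^x .$$

### C. Explicit Estimators

For any law $Q$ of $Y$, any internal node $k$ and $2\le i\le|d_k|$, put
$$A_k(i;Q)=\left(\frac{e_i\big((E_Qu_j)_{j\in d_k}\big)}{E_Q\binom{M_k}{i}}\right)^{1/(i-1)}. \tag{1}$$
This is defined, positive and continuous in $Q$ wherever the denominator is positive. The estimator of degree $i$ in [3, Theorem 3] is $\hat A_k(i)=A_k(i;\hat P)$, where $\hat P$ is the empirical law of the observations. Since $E_P\binom{M_k}{i}=A_ke_i(b)$ and $\gamma_j=A_kb_j$, we have $A_k(i;P)=A_k$.

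At the source the estimate is $1$, and at a receiver it is the observed frequency. For a node $p$ and a descendant $q$, the pass rate of the path from $p$ to $q$ and its estimate are
$$\psi=\frac{A_q}{A_p},\qquad \hat\psi(\mathbf i)=\frac{\hat A_q(i_q)}{\hat A_p(i_p)},\qquad \mathbf i=(i_p,i_q).$$
This covers both $A_q$ and the link rate $\alpha_q$. The entry of $\mathbf i$ for a source or a receiver is omitted. We write $\mathbf l\ge\mathbf i$ for the componentwise order and $\mathbf 2$ for the choice of degree 2 throughout.

## III. Problem Formulation and Analysis

### A. Problem and Direction

Raising $i$ in (1) has competing effects. Each term of the denominator counts a rarer event. On the other hand, there may be more terms, and the root damps the fluctuations more strongly. With unequal $b_j$, each degree also distributes its weight over the children differently. We control the last effect by treating the weights as the law of a random set.

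### B. Random Sets of Children

Number the children so that $b_1\ge\dots\ge b_d$. The law
$$\pi_i(x)=b^x/e_i(b)$$
on $i$-sets is known as rejective sampling [8]. For any law $\mu$ on $i$-sets, let $\mu[y]=\sum_{x\supseteq y}\mu(x)$ be the probability that $y$ is included.

A function on sets of a fixed size is called *increasing* if it does not fall when a member $a$ is replaced by a non-member $c>a$, that is, by a child that is at least as lossy. *Decreasing* is defined likewise.

**Lemma 1.**
1. If $\mu$ is decreasing, then so is $y\mapsto\mu[y]$ on $m$-sets, for every $m$.
2. If $\mu/\pi_i$ is increasing and $F$ is an increasing function on $m$-sets, then
$$\sum_{|y|=m}\big(\mu[y]-\pi_i[y]\big)F(y)\ge0 .$$
Each change of "increasing" to "decreasing" reverses the inequality.
3. For any positive weights and any $y$, $\pi_i[y]$ is nondecreasing in $i$.

*Proof:* 1) For $a<c$ outside $g$, the difference $\mu[g+a]-\mu[g+c]$ is the sum of $\mu(x+a)-\mu(x+c)\ge0$ over the $(i-1)$-sets $x\supseteq g$ that avoid $a$ and $c$.

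2) List each $i$-set in increasing order. Under componentwise minimum and maximum the $i$-sets form a distributive lattice, whose order is generated by the replacements above. Also
$$\pi_i(x\wedge x')\,\pi_i(x\vee x')=\pi_i(x)\,\pi_i(x').$$
The FKG inequality [9] states that if this relation holds with $\ge$ on a finite distributive lattice, then increasing functions have nonnegative covariance. The sum in the lemma is the covariance under $\pi_i$ of $\mu/\pi_i$ and the increasing function $x\mapsto\sum_{y\subseteq x,\,|y|=m}F(y)$.

3) Let $|y|=m$, and let $b'$ and $b''$ be the weights inside and outside $y$. For $i<m$ we have $\pi_i[y]=0$. For $i\ge m$,
$$\frac1{\pi_i[y]}=\sum_{l=0}^m\frac{e_{m-l}(b')}{b^y}\cdot\frac{e_{i-m+l}(b'')}{e_{i-m}(b'')}.$$
The sequence $e_l(b'')$ is log-concave by Newton's inequalities [14], so each of the last ratios is nonincreasing in $i$. ∎

## IV. Ordering by Variance

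By the asymptotic variance we mean the variance of the Gaussian limit of $\sqrt n$ times the error. Put $v_j=(1-b_j)/b_j$ and
$$W_k(i,l)=\frac1{(i-1)(l-1)}\sum_{y\subseteq d_k,\ |y|\ge2}\pi_i[y]\,\pi_l[y]\,v^y. \tag{2}$$
Write $W_k(i)=W_k(i,i)$, and set $W_k=0$ at the source and the receivers. The first theorem shows that $W_k(i)$ measures the excess over counting the probes at node $k$ directly.

**Theorem 1.** The estimates are jointly asymptotically Gaussian. The asymptotic covariance of $\hat A_k(i)$ and $\hat A_k(l)$ is
$$A_k(1-A_k)+A_kW_k(i,l),$$
and the asymptotic variance of $\hat\psi(\mathbf i)$ is
$$\sigma^2(\mathbf i)=\frac{\psi(1-\psi)}{A_p}+\psi^2\left(\frac{W_p(i_p)}{A_p}+\frac{W_q(i_q)}{A_q}\right). \tag{3}$$

*Proof:* Let $\chi_y=\prod_{j\in y}(Z_j/b_j-1)$. These variables are orthogonal, and $E\chi_y^2=v^y$. By the delta method, $\hat A_k(i)-A_k$ is, up to $o_P(n^{-1/2})$, the mean over the probes of
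$$\frac{A_k}{i-1}\left[\sum_j\pi_i[\{j\}]\Big(\frac{X_kZ_j}{A_kb_j}-1\Big)-\sum_{|x|=i}\pi_i(x)\Big(\frac{X_kZ^x}{A_kb^x}-1\Big)\right].$$
Substitute $Z^x/b^x=\sum_{y\subseteq x}\chi_y$ and $\sum_j\pi_i[\{j\}]=i$. The terms with $|y|=1$ cancel, which leaves $X_k-A_k-\varepsilon_k(i)$, where
$$\varepsilon_k(i)=\frac{X_k}{i-1}\sum_{|y|\ge2}\pi_i[y]\chi_y .$$
We set $\varepsilon_k=0$ at the source and the receivers.

Every term of $\varepsilon_k(i)$ contains independent centred factors from at least two child subtrees of $k$. It is therefore centred, and uncorrelated with any variable that involves the links of at most one of those subtrees. This applies to every $X_j$. For $k=p$ it also applies to $\varepsilon_q$. Orthogonality gives $E\,\varepsilon_k(i)\varepsilon_k(l)=A_kW_k(i,l)$, and the first formula follows.

The corresponding variable for $\hat\psi(\mathbf i)$ is
$$\frac{X_q-\psi X_p}{A_p}+\psi\,\frac{\varepsilon_p(i_p)}{A_p}-\psi\,\frac{\varepsilon_q(i_q)}{A_q}.$$
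Its three terms are uncorrelated, which gives (3). ∎

The individual terms of (2) need not increase with the degree, but their sum does.

**Theorem 2.** For all loss rates, $W_k(i,l)/(il)$ is nondecreasing in each of $i$ and $l$, and
$$\frac{W_k(2)}{2^2}<\frac{W_k(3)}{3^2}<\dots<\frac{W_k(d)}{d^2}. \tag{4}$$
The ratio of any two terms of (4) tends to 1 as the loss rates tend to 0.

*Proof:* Let $T_m(i,l)=\sum_{|y|=m}\pi_i[y]\pi_l[y]v^y$. On $m$-sets, the function
$$F(y)=\pi_l[y]\,v^y=\frac{e_{l-m}\big((b_j)_{j\notin y}\big)}{e_l(b)}\prod_{j\in y}(1-b_j)$$
is increasing, because both of its nonnegative factors are. It is zero if $m>l$.

Draw a set from $\pi_{i+1}$, delete a uniformly chosen member, and call the resulting law $\mu$. Then $\mu(x)/\pi_i(x)$ is proportional to $\sum_{j\notin x}b_j$, which is increasing. For $|y|=m\le i$,
$$\mu[y]=\frac{i+1-m}{i+1}\,\pi_{i+1}[y].$$
Hence Lemma 1(2) gives, for $2\le m\le i$,
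$$T_m(i+1,l)\ \ge\ \frac{i+1}{i+1-m}\,T_m(i,l)\ \ge\ \frac{i+1}{i-1}\,T_m(i,l).$$
The inequality between the two ends also holds for $m>i$, where $T_m(i,l)=0$. It is strict for $m=3$ whenever $l\ge3$.

Summing over $m\ge2$ gives $W_k(i+1,l)/(i+1)\ge W_k(i,l)/i$, strictly if $l\ge3$. Together with the symmetry of $W_k$, this proves the monotonicity and (4).

As all $b_j\to1$, $\pi_i$ tends to the uniform law and the sets with $|y|=2$ dominate (2). So $W_k(i)\sim i^2e_2(v)/(d(d-1))^2$, which proves the last claim. ∎

**Corollary 1.** The variance $\sigma^2(\mathbf i)$ is strictly increasing in each degree. For fixed weights $c_i\ge0$ with sum 1, the asymptotic variance of $\sum_ic_i\hat A_k(i)$ is at least
$$A_k(1-A_k)+\Big(\tfrac12\sum_i i\,c_i\Big)^2A_kW_k(2).$$
Thus the pairwise estimator is the unique best average.

*Proof:* Use (3), (4) and $W_k(i,l)\ge il\,W_k(2)/4$. ∎

## V. Ordering by Bias

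### A. Dependent Children

In this section the set $z=\{j:Z_j=1\}$, for a probe that reaches $k$, has a law of the form
$$\Pr(z)=\phi(|z|)\,w^z,\qquad z\subseteq\{1,\dots,d\}, \tag{5}$$
where $\phi$ and the $w_j$ are positive. Let $\rho(m)=\phi(m+1)/\phi(m)$. We call (5) *attractive* if $\rho$ is nondecreasing and *repulsive* if it is nonincreasing. An independent law is both.

For example, suppose that the children are independent given a common random level $\Theta>0$, with odds $\Theta w_j$ of passing. This is the Rasch model, used for capture–recapture data in [15]. Here $\phi(m)=E[\Theta^m/\prod_j(1+\Theta w_j)]$, so the law is attractive by the Cauchy–Schwarz inequality. A penalty on each pair of successful copies, $\phi(m)\propto e^{-\theta\binom m2}$ with $\theta>0$, gives a repulsive law.

Put
$$\xi(x)=\Pr(z\supseteq x),\qquad b_j=\xi(\{j\}),\qquad s_i=\sum_{|x|=i}\xi(x),\qquad r_i=\frac{s_i}{e_i(b)}.$$
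Then $r_0=r_1=1$, and by (1) the estimate $\hat A_k(i)$ converges to $A_kr_i^{-1/(i-1)}$.

### B. Comparison of Newton's Ratios

Newton's inequalities concern the ratio $e_{i-1}e_{i+1}/e_i^2$. We compare it with $s_{i-1}s_{i+1}/s_i^2$ by relating both to the overlap of two random sets. Let $\mu_i(x)=\xi(x)/s_i$. For any law $\mu$ on $i$-sets, let
$$\Omega(\mu)=\sum_{x,x'}\frac{\mu(x)\mu(x')}{1+|x\setminus x'|}.$$

**Lemma 2.** For an attractive law and $1\le i<d$,
$$\frac{s_{i-1}s_{i+1}}{s_i^2}\ \ge\ 1-\Omega(\mu_i).$$
For a repulsive law the inequality is reversed.

*Proof:* The proof has three steps.

1) We have the identity
$$s_{i-1}s_{i+1}-s_i^2\big(1-\Omega(\mu_i)\big)=\sum_{g,g',a,c}\frac{\xi(g+a+c)\xi(g')-\xi(g+a)\xi(g'+c)}{t(t+1)}. \tag{6}$$
Here $g$ and $g'$ are $(i-1)$-sets, $(a,c)$ is an ordered pair of distinct children outside $g\cup g'$, and $t=|g\setminus g'|+1$.

Indeed, a pair consisting of an $(i+1)$-set $x$ and an $(i-1)$-set $x'$, with $|x\setminus x'|=t+1$, arises $t(t+1)$ times in the first product. A pair of $i$-sets with $|x\setminus x'|=t$ arises $t^2$ times in the second, and so receives the weight $1-1/(t+1)$.

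2) Fix $a$, $c$, $B=g\cap g'$ and $G=g\triangle g'$, so that $|G|=2t-2$. Let $z,z'$ be independent with law (5), and write $z_a$ for the indicator of $a\in z$. By symmetry between $g$ and $g'$, the corresponding numerators in (6) add up to
$$\frac12\sum_{(g,g')}E\big[\mathbf 1\{z\supseteq g,\ z'\supseteq g'\}(z_a-z'_a)(z_c-z'_c)\big], \tag{7}$$
where the sum is over the ways to divide $G$ equally between $g$ and $g'$.

Only pairs with $a,c\in z\triangle z'$ contribute. Fix also $U=z\cap z'$ and $L=(z\triangle z')\setminus\{a,c\}$, and let $N=|L|$. We may assume $B\subseteq U$ and $G\subseteq U\cup L$, since otherwise the contribution is zero. The product $w^zw^{z'}$ is now constant. So the probability of $(z,z')$ is proportional to
$$\Psi(m)=\phi(|U|+m)\,\phi(|U|+N+2-m),\qquad m=|z\setminus U|.$$

Let $h(l)$ count the compatible choices of $(g,g')$ and $z\cap L$ with $|z\cap L|=l$. The division of $G$ determines $z$ on $L\cap G$, while $z$ is free on $L\setminus G$. Hence
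$$h(l)=\sum_{j}\binom{|G\cap L|}{j}\binom{|G\setminus L|}{t-1-j}\binom{|L\setminus G|}{l-j}.$$
This is a convolution of two symmetric log-concave sequences without internal zeros. It is therefore unimodal, and $h(l)=h(N-l)$.

3) Sum over the four ways to place $a$ and $c$. The contribution of $(U,L)$ to (7) is a positive multiple of
$$\sum_{l=0}^Nh(l)\big[\Psi(l+2)-2\Psi(l+1)+\Psi(l)\big]=-\sum_{l=0}^{N+1}\big[h(l)-h(l-1)\big]\big[\Psi(l+1)-\Psi(l)\big],$$
where $h(-1)=h(N+1)=0$. The first bracket on the right is nonnegative for $2l\le N+1$ and nonpositive for $2l\ge N+1$. Also
$$\frac{\Psi(l+1)}{\Psi(l)}=\frac{\rho(|U|+l)}{\rho(|U|+N+1-l)}.$$
So the product of the two brackets is nonpositive for an attractive law and nonnegative for a repulsive law. This determines the sign of (6). ∎

The next lemma compares $\mu_i$ with the law $\pi_i$ formed from the marginals $b_j$.

**Lemma 3.** For an attractive law, $\Omega(\mu_i)\le\Omega(\pi_i)$. For a repulsive law the inequality is reversed.

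*Proof:* Number the children so that $w_1\ge\dots\ge w_d$. For $a<c$ outside a set $g$, let
$$f_l(g)=\sum_{z\supseteq g,\ a,c\notin z}\phi(|z|+l)\,w^z,\qquad \lambda(g)=\frac{f_2(g)}{f_1(g)}.$$
Then $\xi(g+a)=w_a\big(f_1(g)+w_cf_2(g)\big)$, and similarly for $c$. Thus
$$\frac{\xi(g+c)}{\xi(g+a)}=\frac{w_c\big(1+w_a\lambda(g)\big)}{w_a\big(1+w_c\lambda(g)\big)}\le1. \tag{8}$$
Taking $g=\emptyset$ shows that $b_1\ge\dots\ge b_d$, so the numbering agrees with that of Section III. Both $\mu_i$ and $\pi_i$ are decreasing. By Lemma 1(1), so is $F(y)=\mu_i[y]+\pi_i[y]$.

The number $\lambda(g)$ is the mean of $\rho(m+1)$, where $m=|z|$ is distributed according to the terms of $f_1(g)$. This distribution is obtained from the one for $g=\emptyset$ by reweighting. The weight is the probability that a rejective sample of size $m$, drawn with weights $w_j$, $j\ne a,c$, includes $g$. By Lemma 1(3), it is nondecreasing in $m$.

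Hence $\lambda(g)\ge\lambda(\emptyset)$ for an attractive law. The ratio in (8) is nondecreasing in $\lambda(g)$, so it is at least $b_c/b_a$. This says that $\mu_i/\pi_i$ is increasing. For a repulsive law, the same argument shows that it is decreasing.

Applying Lemma 1(2) to $F$, we obtain in the attractive case
$$\sum_{|y|=m}\mu_i[y]^2\le\sum_{|y|=m}\pi_i[y]^2\qquad\text{for every }m, \tag{9}$$
and the reverse in the repulsive case.

Finally, let $\kappa_m=\int_0^1\tau^{i-m}(1-\tau)^m\,d\tau>0$. The binomial theorem gives
$$\sum_{y\subseteq x\cap x'}\kappa_{|y|}=\frac1{1+|x\setminus x'|}.$$
So $\Omega(\mu)=\sum_{|y|\le i}\kappa_{|y|}\,\mu[y]^2$, and (9) completes the proof. ∎

**Theorem 3.** For an attractive law, $r_0,\dots,r_d$ is log-convex, and
$$1\le r_2\le r_3^{1/2}\le\dots\le r_d^{1/(d-1)}.$$
For a repulsive law the sequence is log-concave and these inequalities are reversed.

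*Proof:* The independent law with marginals $b_j$ is both attractive and repulsive, so Lemma 2 holds for it with equality. For an attractive law, Lemmas 2 and 3 then give
$$\frac{s_{i-1}s_{i+1}}{s_i^2}\ \ge\ 1-\Omega(\mu_i)\ \ge\ 1-\Omega(\pi_i)=\frac{e_{i-1}(b)\,e_{i+1}(b)}{e_i(b)^2}.$$
Thus $\log r_i$ is convex in $i$ and vanishes at $0$ and $1$. The slopes $(\log r_i)/(i-1)$ are therefore nonnegative and nondecreasing. The repulsive case is symmetric. ∎

**Corollary 2.** Let $A_k^*(i)$ be the almost sure limit of $\hat A_k(i)$. For an attractive law,
$$A_k\ge A_k^*(2)\ge A_k^*(3)\ge\dots\ge A_k^*(d).$$
For a repulsive law the chain is reversed. In both cases the pairwise estimator has the smallest absolute asymptotic bias.

*Proof:* Apply Theorem 3 to $A_k^*(i)=A_kr_i^{-1/(i-1)}$. ∎

Positive dependence alone is not enough for this conclusion. Take $Z_1=Z_2$ with mean $1/2$, and an independent $Z_3$ with mean $1/4$. Then $A_k^*(2)=2A_k/3$, which is less than $A_k^*(3)=A_k/\sqrt2$.

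## VI. Ordering by Error Probability

We return to independent losses. Theorem 3 remains useful, because the most likely samples that produce a given error resemble samples from laws of the form (5). Below, the event that an estimate lies in a set includes the requirement that the estimate be defined.

**Theorem 4.** For every tree, all loss rates, every $\mathbf i$ and every open half-line $H$, the following limits exist and are equal:
$$K_H(\mathbf i):=-\lim_{n\to\infty}\frac1n\log\Pr\big(\hat\psi(\mathbf i)\in H\big)=-\lim_{n\to\infty}\frac1n\log\Pr\big(\hat\psi(\mathbf l)\in H\text{ for all }\mathbf l\ge\mathbf i\big).$$
In particular, $K_H(\mathbf l)\le K_H(\mathbf i)$ whenever $\mathbf l\ge\mathbf i$.

*Proof:* We treat $H=(-\infty,\tau)$. For a right half-line, reverse the inequalities in (10) and those that follow from them. If $p$ is the source or $q$ is a receiver, the terms for that node are omitted.

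1) Let $\psi(\mathbf i;Q)=A_q(i_q;Q)/A_p(i_p;Q)$. Let $\Gamma$ be the set of laws $Q$ with $\psi(\mathbf i;Q)\in H$. Let $\Gamma'\subseteq\Gamma$ be the set on which this holds for all $\mathbf l\ge\mathbf i$. Both sets are relatively open in the simplex of laws, and $P$ has full support.

Sanov's theorem for finite alphabets [16, Theorem 2.1.10] states that, for such a set, $-n^{-1}\log\Pr(\hat P\in\Gamma)$ tends to $\inf_{Q\in\Gamma}D(Q\|P)$, where $D$ is the Kullback–Leibler divergence. By continuity, we may restrict the infimum to laws of full support. It suffices to find, for each such $Q\in\Gamma$, a law $Q'\in\Gamma'$ with $D(Q'\|P)\le D(Q\|P)$.

2) Let $Q'$ minimise $D(Q'\|P)$ subject to $E_{Q'}u_j=E_Qu_j$ for every node $j\neq0$ and
$$E_{Q'}\binom{M_q}{i_q}\ge E_Q\binom{M_q}{i_q},\qquad E_{Q'}\binom{M_p}{i_p}\le E_Q\binom{M_p}{i_p}. \tag{10}$$
The law $Q$ is feasible, so $D(Q'\|P)\le D(Q\|P)$. The minimiser has full support. Otherwise a small step towards $Q$ would reduce the divergence, since $t\log t$ has slope $-\infty$ at $0$. By (1) and (10),
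$$\psi(\mathbf i;Q')\le\psi(\mathbf i;Q)<\tau. \tag{11}$$

The constraints are linear, so the Kuhn–Tucker conditions apply. They show that $\log(Q'/P)$ is an affine function of the $u_j$, plus $\theta_q\binom{M_q}{i_q}+\theta_p\binom{M_p}{i_p}$, with $\theta_q\ge0\ge\theta_p$.

3) The function $\log P$ is itself affine in the $u_j$. To see this, reveal the $u_j$ from the source downwards. Given $u_k=1$, the indicators of the children of $k$ are independent Bernoulli$(b_j)$ variables conditioned not to be all zero. With $\beta_k=1-\prod_{j\in d_k}(1-b_j)$, this gives
$$P(Y)=\gamma_1^{u_1}(1-\gamma_1)^{1-u_1}\prod_{k\text{ internal}}\beta_k^{-u_k}\prod_{j\in d_k}b_j^{u_j}(1-b_j)^{u_k-u_j}.$$
Consequently, for some constants $\eta_j$,
$$Q'(Y)=\exp\Big(\eta_0+\sum_{j\ne0}\eta_ju_j+\theta_q\binom{M_q}{i_q}+\theta_p\binom{M_p}{i_p}\Big). \tag{12}$$

4) Fix an internal node $k\in\{p,q\}$ and a nonempty set $z\subseteq d_k$. Sum (12) over the observations with $\{j\in d_k:u_j=1\}=z$. All of them have $u_k=1$, so the exponent splits into three parts:

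- a part that depends only on the receivers that are not below $k$;
- the term $\theta_k\binom{|z|}{i_k}$;
- a part for each child $j$, which depends only on the receivers at or below $j$ and vanishes when $u_j=0$.

The sum therefore equals $C\phi(|z|)w^z$, where $C>0$ and $\phi(m)\propto\exp\big(\theta_k\binom m{i_k}\big)$. We normalise $\phi$ so that (5) is a law on all subsets. The empty set contributes to neither the numerator nor the denominator of (1), so
$$A_k(l;Q')=C\,r_l^{-1/(l-1)},$$
with $r_l$ computed from this law.

The sequence $m\mapsto\binom m{i_k}$ is convex. Hence the law is attractive at $q$ and repulsive at $p$. By Theorem 3, $A_q(l;Q')$ is nonincreasing in $l$ and $A_p(l;Q')$ is nondecreasing in $l$. With (11), this gives $\psi(\mathbf l;Q')<\tau$ for all $\mathbf l\ge\mathbf i$, so $Q'\in\Gamma'$. ∎

Since the estimators fail together, choosing among them cannot improve the exponent.

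**Corollary 3.** Let $\tilde\psi$ be any quantity that lies between the smallest and the largest of the $\hat\psi(\mathbf l)$ whenever they are all defined. It may depend on the data and on the true loss rates. Then, for every $\delta>0$,
$$\Pr\big(|\tilde\psi-\psi|>\delta\big)\ \ge\ e^{-o(n)}\,\Pr\big(|\hat\psi(\mathbf 2)-\psi|>\delta\big),$$
and the same holds for each tail separately.

*Proof:* If every $\hat\psi(\mathbf l)$ lies in $H$, then so does $\tilde\psi$. Apply Theorem 4 with $\mathbf i=\mathbf 2$ to $(-\infty,\psi-\delta)$ and $(\psi+\delta,\infty)$. ∎

The corollary covers selection of the degree by an information criterion, as considered in [3]. It also covers an oracle that picks the estimate closest to $\psi$. Such an oracle can reduce errors of order $n^{-1/2}$, but it has exactly the error exponent of the pairwise estimator. Counting undefined estimates as errors does not alter the comparison, because if $\hat\psi(\mathbf 2)$ is undefined then so is every $\hat\psi(\mathbf l)$.

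## VII. Estimator Evaluation

### A. Example

If all children have pass rate $b$ and $v=(1-b)/b$, then (2) becomes
$$W_k(i)=\frac1{(i-1)^2}\sum_{m=2}^i\binom im^2\binom dm^{-1}v^m .$$
For $d=3$ this gives $v^2/3$ and $(3v^2+v^3)/4$, in agreement with the second-order expansions in [3]. Table I gives values for $d=8$, the size simulated there.

**Table I.** $W_k(i)$ for eight equal children

| Degree $i$ | Terms in (1) | $b=0.99$ | $b=0.8$ | $b=0.5$ |
|---|---|---|---|---|
| 2 | 28 | $3.64\times10^{-6}$ | 0.00223 | 0.0357 |
| 3 | 56 | $8.20\times10^{-6}$ | 0.00509 | 0.0848 |
| 4 | 70 | $1.46\times10^{-5}$ | 0.00943 | 0.176 |
| 8 | 1 | $5.95\times10^{-5}$ | 0.0604 | 5.04 |

Degree 4 has the most terms, yet its excess variance is more than four times that of degree 2. The number of terms is therefore not a guide to efficiency.

Take $A_k=0.99$. At $b=0.99$, the total variances of degrees 2 and 3 differ by less than $0.05\%$, which explains why the simulations in [3] barely separate them. At $b=0.8$, degrees 4 and 8 have about $1.6$ and $5.8$ times the total variance of degree 2.

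### B. Other Estimators

The theorems apply to any subset $x$ of at least two children, by discarding the other subtrees. The local estimator of [3] based on $x$, after its root is taken, is the member of highest degree in the resulting family. For $|x|\ge3$ it is thus dominated by the pairwise estimator on the same children.

The results do not conflict with the efficiency of the MLE $\hat A_k$. The decomposition in [3] writes the likelihood equation as
$$\sum_{i=2}^d(-1)^ie_i(\hat\gamma)\big(\hat A_k(i)^{1-i}-\hat A_k^{1-i}\big)=0,$$
where $\hat\gamma$ lists the observed frequencies of the $u_j$, $j\in d_k$. To first order, $\hat A_k$ is therefore a combination of the $\hat A_k(i)$ with weights proportional to $(-1)^i(i-1)e_i(b)$. Corollary 1 shows that the negative weights are indispensable. In a fixed combination, a higher degree can reduce the variance only through extrapolation.

## VIII. Conclusion and Future Works

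We asked whether the best degree of correlation for the explicit estimators of [3] depends on the network. It does not. Lower degrees have smaller asymptotic variance and no smaller error exponents, on every tree and for all loss rates. They also have no larger bias under attractive or repulsive dependence. Selecting the degree from the data cannot improve the error exponent of the pairwise estimator.

Two questions are left open. The first is which forms of dependence between successive probes preserve the order. The second is whether the best linear combination of an arbitrary set of degrees always has alternating signs, as the MLE does.
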